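# The entanglement graph fixes the polynomial degree of ZZ kernel regression: sparse circuits learn what full entanglement cannot

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** At small bandwidth, the kernel of the ZZ feature map agrees to second order with a Gaussian surrogate built from the signless Laplacian of its entanglement graph. Weakly regularised regression, however, also depends on the higher orders. We ask how far the two kernels make the same predictions. In the small-bandwidth limit the surrogate performs polynomial regression of a degree set by the ridge parameter, and the quantum kernel follows it exactly up to a degree $p^*$ that depends on the circuit. Under the unshifted phase convention, $p^*=2$ for every graph and every depth. Under the $\pi$-shifted convention, one layer on a graph of large girth and minimum degree $\delta\ge20$ has $6\delta-25\le p^*\le6\delta+2$, and girth five already gives $p^*\ge\delta+1$. Full entanglement loses this growth: $p^*=5$ for one layer on $k\ge15$ qubits, and $p^*\le9$ at every depth. The obstructions for full entanglement hold at every bandwidth. They give explicit datasets, of 24 points for one layer and 120 points for any depth, on which quantum kernel regression returns the zero function.

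## I. INTRODUCTION

The ZZ feature map (Havlíček et al., 2019) assigns one qubit to each feature and couples the qubits along the edges of a graph. Its kernel is usually applied to inputs rescaled by a bandwidth $s$, and good generalisation often requires $s$ to be small (Shaydulin & Wild, 2022).

The kernel entries are well understood in that regime. Haug, Self, and Kim (2023) relate fidelity kernels to Gaussians weighted by the quantum Fisher information. Flórez-Ablan, Roth, and Schnabel (2025) find that tuned quantum kernels resemble Gaussian and low-order polynomial kernels. Tekeli (2026) identifies the one-layer ZZ metric as $I+\pi^2Q$, with $Q$ the signless Laplacian, and calls the associated Gaussian kernel the *twin*. Toufah, Kadim, and El Hafidi (2026) extend this second-order surrogate to two layers and to three-body phases.

Other work concerns the functions that an encoding can represent, through its frequencies (Schuld, Sweke, & Meyer, 2021) or its kernel spectrum (Kübler, Buchholz, & Schölkopf, 2021). Schatzki et al. (2024) analyse permutation-equivariant circuits by representation theory. Egginger et al. (2026) simulate the fully entangled two-layer kernel efficiently, using the fact that its phase is a function of a single linear form. Our upper bounds for the complete graph rest on these last two structures.

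In approximation theory, $s\to0$ is known as the flat limit (Driscoll & Fornberg, 2002). Gaussian kernel regression then tends to polynomial regression (Vu et al., 2015; Barthelmé et al., 2023). A general space of analytic functions tends to the *least space* of de Boor and Ron (1990), which may omit some polynomials. To our knowledge, it has not been determined when this happens for an entangling feature map.

The experiments of Tekeli (2026) raise this question. On six qubits, a kernel truncated at order $s^2$ has rank at most 8. Yet the quantum models fitted there to the Tecator data have between 25.7 and 31.8 effective degrees of freedom, and the twin still matches them. The agreement therefore involves orders that the metric does not control. We ask up to which polynomial degree it persists, and how that degree depends on the graph.

The answer is an integer $p^*$, the reproduction degree, about which we prove four things.

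1. **Without the shift, entanglement adds no degree.** Under the unshifted convention, $p^*=2$ for every graph and depth.

2. **Full entanglement has bounded degree.** One shifted layer on the complete graph has $p^*=5$ for $k\ge15$, and no depth raises it above 9. Explicit targets are missed at every bandwidth.

3. **Sparse graphs have unbounded degree.** Girth five gives $p^*\ge\delta+1$, so a single layer can reach $p^*>\sqrt{k/2}$.

4. **Each neighbour is worth six degrees.** On graphs of large girth, $p^*=6\delta+O(1)$.

Section II defines $p^*$ and connects it to regression, and Section III proves the results. Sections IV to VI discuss their meaning and scope. The two longest proofs are in the appendices.

## II. METHODS

### A. The feature map and its function space

#### *1. Setup and notation*

Let $G=(V,E)$ be a simple graph on $V=\{1,\dots,k\}$ with minimum degree $\delta$. An input $\mathbf x$ is encoded at $\mathbf y=s\mathbf x$ as $|\phi(\mathbf y)\rangle=[D(\mathbf y)H^{\otimes k}]^L|0\rangle^{\otimes k}$, where

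$$D(\mathbf y)=\exp\Big(-\mathrm i\Big[\sum_{i\in V}y_iZ_i+\sum_{ij\in E}(a-y_i)(a-y_j)Z_iZ_j\Big]\Big).\tag{1}$$

The shifted (Qiskit) convention is $a=\pi$, and the unshifted one is $a=0$. The quantum kernel is $|\langle\phi(\mathbf y)|\phi(\mathbf y')\rangle|^2$. The twin is $\exp(-(\mathbf y-\mathbf y')^\top M(\mathbf y-\mathbf y'))$, where $M$ may be $I+\pi^2Q$ or any other positive definite matrix.

With $\rho=|\phi\rangle\langle\phi|$, let $\mathcal H$ be the complex span of the matrix entries of $\rho(\mathbf y)$. It is closed under conjugation, and its real elements form the reproducing kernel Hilbert space of the quantum kernel. Every quantum predictor is therefore $\mathbf x\mapsto f(s\mathbf x)$ for some $f\in\mathcal H$.

#### *2. The waves of a single layer*

For $z\in\{\pm1\}^k$ put

$$\theta_{ij}=y_iy_j-a(y_i+y_j),\qquad f_z=\sum_iz_iy_i+\sum_{ij\in E}z_iz_j\theta_{ij}.$$

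When $L=1$, the entries of $\rho$ are non-zero constant multiples of $e^{\mathrm i(f_z-f_{z'})}$. Define the *type* of vertex $i$ by

$$\tau_i=(\sigma_i,\zeta_i)=\Big(\frac{z_i-z_i'}2,\frac{z_i+z_i'}2\Big)\in\{(\pm1,0),(0,\pm1)\}.$$

Then $\mathcal H$ is spanned by the *waves*

$$\Psi_\tau=\exp\Big(2\mathrm i\Big[\sum_i\sigma_iy_i+\sum_{ij\in E}\omega_{ij}\theta_{ij}\Big]\Big),\qquad\omega_{ij}=\sigma_i\zeta_j+\zeta_i\sigma_j\in\{0,\pm1\}.\tag{2}$$

### B. The reproduction degree

The *least term* of a non-zero analytic function is the first non-zero homogeneous term of its Taylor series at the origin. The least space $\Pi$ of a function space is the span of its least terms. Let $\mathcal P_p$ denote the polynomials of degree at most $p$. A space *reproduces degree $p$* if it satisfies these equivalent conditions:

- $\mathcal P_p\subseteq\Pi$;
- every element of $\mathcal P_p$ is the order-$p$ Taylor polynomial of a function in the space;
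- no functional $f\mapsto P(\partial)f(\mathbf 0)$ with $0\ne P\in\mathcal P_p$ annihilates the space.

The first two are equivalent by cancelling one degree at a time, and the last two by duality. The **reproduction degree** $p^*$ is the largest degree that $\mathcal H$ reproduces.

The next statement is the standard flat limit (cf. Barthelmé et al., 2023). We prove it in a form that allows $\Pi$ to omit polynomials.

**Proposition 1 (Flat limit).** *Fix $p\ge0$ and training inputs $\mathbf x_n$ such that no non-zero element of $\mathcal P_p$ vanishes on all of them. Let $s\to0$ with a ridge parameter satisfying $s^{2p+2}\ll\alpha\ll s^{2p}$. Then the twin predictor converges locally uniformly to the least-squares fit from $\mathcal P_p$. The quantum predictor converges to the least-squares fit from $\Pi\cap\mathcal P_p$, with $\Pi$ the least space of $\mathcal H$. The limits agree for all responses if and only if $p\le p^*$.*

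*Proof.* For either kernel, the predictor is $f(s\mathbf x)$, where $f$ minimises $\sum_n(t_n-f(s\mathbf x_n))^2+\alpha\|f\|^2$ over the Hilbert space. Derivative evaluations are locally uniformly bounded functionals on that space. Hence the functions that are $O(|\mathbf y|^d)$ form a closed subspace $\mathcal F_d$, and $|g(\mathbf y)|\le C\|g\||\mathbf y|^{p+1}$ near the origin for $g\in\mathcal F_{p+1}$.

Take orthonormal bases of $\mathcal F_d\ominus\mathcal F_{d+1}$ for $d\le p$. Their elements $\psi_r$ have least terms $q_r$, of degrees $d_r$, which form a basis of the least space up to degree $p$. Write

$$f=\sum_rb_rs^{-d_r}\psi_r+g,\qquad g\in\mathcal F_{p+1}.$$

Comparison with $f=0$ gives $\alpha\|g\|^2\le\sum_nt_n^2$, so $g(s\mathbf x)\to0$. Also $s^{-d_r}\psi_r(s\mathbf x)\to q_r(\mathbf x)$, and the penalty $\alpha s^{-2d_r}$ on $b_r^2$ tends to zero. The normal equations for $(b_r)$ thus converge to the non-singular equations of least squares on the $q_r$.

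The space of the twin contains $e^{-\mathbf y^\top M\mathbf y}q(\mathbf y)$ for every polynomial $q$, so it reproduces every degree. If $p>p^*$, responses taken from a polynomial in $\mathcal P_p\setminus\Pi$ separate the two limits. ■

### C. Varying the shift

Two of our lower bounds treat $a$ as a variable.

**Lemma 1 (Transfer to $\pi$).** *If a matrix with entries in $\mathbb Q(\mathrm i)[a]$ has full rank at some value of $a$, it has full rank at $a=\pi$.*

*Proof.* Some maximal minor is a non-zero polynomial over $\mathbb Q(\mathrm i)$, and $\pi$ is transcendental. ■

## III. RESULTS

Table I collects the bounds proved in this section.

***Table I.*** *Reproduction degree of the ZZ feature map.*

| Shift | Graph | Layers | Degree |
|---|---|---|---|
| $0$ | any | any | $p^*=2$ |
| $\pi$ | complete, $k\ge15$ | 1 | $p^*=5$ |
| $\pi$ | complete, $k\ge5$ | any | $p^*\le9$ |
| $\pi$ | girth $\ge5$ | 1 | $\delta+1\le p^*\le6\delta+2$ |
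| $\pi$ | girth $\ge102\delta$, $\delta\ge20$ | 1 | $6\delta-25\le p^*\le6\delta+2$ |

### A. The unshifted convention stops at degree two

**Proposition 2 (Unshifted phases).** *If $a=0$, then $p^*=2$ for every graph and every $L\ge1$.*

*Proof.* Since $D(\mathbf 0)=I$, we have $\phi(\mathbf 0)=(H^{\otimes k})^L|0\rangle^{\otimes k}$ and

$$\partial_i\phi(\mathbf 0)=-\mathrm i\,(H^{\otimes k})^L\big(\lceil L/2\rceil X_i+\lfloor L/2\rfloor I\big)|0\rangle^{\otimes k}.$$

These $k+1$ vectors are linearly independent. Pairing $\phi(\mathbf y)$ with a dual family gives amplitudes $c_0=1+O(|\mathbf y|^2)$ and $c_i=y_i+O(|\mathbf y|^2)$. The products $c_i\bar c_j$, $0\le i,j\le k$, lie in $\mathcal H$, and their least terms span $\mathcal P_2$.

On the axis $\mathbf y=t\mathbf e_1$ all pair phases vanish, so $\rho$ is a one-qubit state $\rho_1(t)$ tensored with a constant. Because $H$ is real, $\rho_1(-t)=\overline{\rho_1(t)}$. The odd part of $\rho_1$ is therefore a scalar function times the Pauli matrix $Y$. On this axis, the odd parts of the functions in $\mathcal H$ span at most one dimension. So $t$ and $t^3$ cannot both occur as order-3 Taylor polynomials. ■

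### B. Full entanglement stops at degree five

Consider the targets

$$q_6=\prod_{1\le i<j\le3}(x_i^2-x_j^2),\qquad q_{10}=\prod_{1\le i<j\le5}(x_i-x_j).$$

Let $\mathcal W_6$ be the group of order 24 generated by the reflections $(x_i,x_j)\mapsto\pm(x_j,x_i)$ with $i<j\le3$. Let $\mathcal W_{10}$ be the group of the 120 permutations of the first five coordinates. In both cases $q_d\circ g=\det(g)\,q_d$ for $g\in\mathcal W_d$.

**Proposition 3 (Invisible targets).** *Let $G=K_k$, with any shift. Every $f\in\mathcal H$ satisfies*

$$\sum_{g\in\mathcal W_d}\det(g)\,f(g\mathbf y)=0\quad\text{for all }\mathbf y\in\mathbb R^k,\tag{3}$$

*with $d=6$ if $L=1$ and $k\ge3$, and with $d=10$ for every $L$ if $k\ge5$. In these cases $p^*\le5$ and $p^*\le9$, respectively.*

*Proof.* Let $L=1$, and put $u=\sum_i\zeta_i$ and $v=\sum_i\sigma_i$. Since $\sigma_i\zeta_i=0$, equation (2) becomes

$$\Psi_\tau=\exp\Big(2\mathrm i\big[(1-au)\,\sigma\cdot\mathbf y-av\,\zeta\cdot\mathbf y+(\sigma\cdot\mathbf y)(\zeta\cdot\mathbf y)\big]\Big).\tag{4}$$

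Two of the first three vertices satisfy $\tau_i=\pm\tau_j$. The corresponding reflection fixes $\sigma\cdot\mathbf y$ and $\zeta\cdot\mathbf y$, hence $\Psi_\tau$, so the terms of (3) cancel in pairs.

For general $L$, permuting the features permutes the tensor factors of $\rho(\mathbf y)\in(\mathbb C^{2\times2})^{\otimes k}$. Each factor has dimension four, so antisymmetrising over five of them gives zero.

Finally, if some $f$ had least term $q_d$, the left side of (3) would have least term $|\mathcal W_d|\,q_d\ne0$. ■

**Corollary 1 (Failure at every bandwidth).** *In either case of Proposition 3, every quantum predictor is orthogonal to $q_d$ in $L^2([-1,1]^k)$. On the $\mathcal W_d$-orbit of a point where $q_d\ne0$, with responses $\operatorname{sign}q_d$, quantum kernel ridge regression returns the zero function for all $s,\alpha>0$.*

*Proof.* The cube is invariant under $\mathcal W_d$, so orthogonality follows by integrating (3) at $\mathbf y=s\mathbf x$ against $q_d$. On the orbit, (3) says that the response vector is orthogonal to the value vector of every predictor. Hence $f=0$ minimises the objective. ■

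The twin is strictly positive definite and can interpolate both datasets at every bandwidth. We next show that one layer misses nothing of degree below six.

**Proposition 4 (Exact degree of full entanglement).** *If $a=\pi$, $L=1$ and $G=K_k$ with $k\ge15$, then $p^*=5$.*

The proof, given in Appendix A, uses symmetry to reduce an annihilating functional to a polynomial identity in three variables.

### C. Private neighbours raise the degree

We begin with an upper bound, obtained by counting frequencies as in Schuld et al. (2021).

**Proposition 5 (Axis bound).** *For every graph and shift, $p^*<(2L+1)(2L\delta+1)$. In particular, one layer has $p^*\le6\delta+2$.*

*Proof.* Let $i$ have degree $\delta$. On the axis $t\mathbf e_i$, the phase of each layer is a constant plus $tz_i(1-a\sum_{j\sim i}z_j)$. The entries of $\rho$ are thus combinations of $e^{2\mathrm i(m+am')t}$ with integers $|m|\le L$ and $|m'|\le L\delta$. Reproducing degree $p$ requires $p+1$ independent functions on the axis. ■

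For $i\in T\subseteq V$, a *private neighbour* of $i$ is a vertex outside $T$ whose only neighbour in $T$ is $i$.

**Proposition 6 (Private neighbours).** *Let $a=\pi$ and $L=1$. Suppose that, whenever $|T|\le p$, each $i\in T$ has at least $p-|T|$ private neighbours. Then $p^*\ge p$.*

*Proof.* Keep $a$ as a variable. Let $\mathbf y^\gamma$ be a monomial of degree $m\le p$ with support $T$. Since $\gamma_i-1\le p-|T|$, each $i\in T$ has a set $J_i$ of $\gamma_i-1$ private neighbours. Put $J=\bigcup_iJ_i$.

Choose independent uniform signs $\sigma_i$ on $T$ and $\zeta_j$ off $T$, and average $\Psi_\tau$ against $\prod_{i\in T}\big(\sigma_i\prod_{j\in J_i}\sigma_i\zeta_j\big)$. The result is the following element of $\mathcal H$:

$$\prod_{i\in T}\prod_{j\in J_i}\big(\mathrm i\sin2\theta_{ij}\big)\cdot\mathbb E_\sigma\Big[\prod_{i\in T}\sigma_ie^{2\mathrm i\sigma_iy_i}\prod_{l\notin T\cup J}\cos\Big(2\sum_{i\in T,\ i\sim l}\sigma_i\theta_{il}\Big)\Big].\tag{5}$$

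Expand the exponentials and cosines. Each $\sigma_i$ they produce carries at least one power of $\mathbf y$, and a term survives the expectation only if they produce every $\sigma_i$. The expectation is therefore $O(|\mathbf y|^{|T|})$. Its part of degree $|T|$ is polynomial in $a$. At $a=0$ that part equals $\prod_{i\in T}2\mathrm iy_i$, because $\theta_{il}$ is then quadratic.

Hence (5) equals $(2\mathrm i)^m(-a)^{m-|T|}q_\gamma(\mathbf y;a)+O(|\mathbf y|^{m+1})$. Here $q_\gamma$ is homogeneous of degree $m$, has coefficients in $\mathbb Q(\mathrm i)[a]$, and satisfies

$$q_\gamma(\mathbf y;0)=\prod_{i\in T}\Big(y_i\prod_{j\in J_i}(y_i+y_j)\Big).$$

This is $\mathbf y^\gamma$ plus monomials of strictly larger support. With monomials ordered by support size, the coefficient matrix of $(q_\gamma)_{|\gamma|=m}$ is unitriangular at $a=0$. By Lemma 1 it is invertible at $a=\pi$, so $\Pi$ contains every form of degree $m$. ■

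**Corollary 2 (Unbounded degree at depth one).** *Let $a=\pi$ and $L=1$.*

*(a) If $G$ has girth at least five, then $p^*\ge\delta+1$.*

*(b) The incidence graph of a projective plane of order $q$, with $k=2(q^2+q+1)$ vertices, has $p^*\ge q+2>\sqrt{k/2}$.*

*(c) For fixed $0<\varepsilon<1$, a uniformly random graph has $p^*\ge\lfloor(1-\varepsilon)\log_2k\rfloor$ with probability tending to one.*

*Proof.* In (a), each other vertex of $T$ equals or is adjacent to at most one neighbour of $i$. This leaves at least $\delta+1-|T|$ private neighbours. The graph in (b) has girth six and degree $q+1$.

In (c), the number of private neighbours is binomial with mean $(k-|T|)2^{-|T|}\ge k^\varepsilon/2$ for large $k$. It falls below $\log_2k$ with probability $e^{-\Omega(k^\varepsilon)}$, and there are only $e^{O(\log^2k)}$ pairs $(T,i)$. ■

### D. Large girth gives six degrees per neighbour

On locally tree-like graphs, the axis bound is correct up to an additive constant.

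**Proposition 7 (Large girth).** *Let $a=\pi$ and $L=1$. If $\delta\ge20$ and $G$ has girth at least $102\delta$, then*

$$6\delta-25\le p^*\le6\delta+2.$$

Appendix B gives the proof. The factor six arises as $2\times3$. The edges at a vertex supply about $2\delta$ frequencies. Proposition 2 supplies three Taylor orders around each frequency, and these two counts multiply. Most of the work lies in controlling the neighbouring variables, which each edge also involves.

**Remark 1 (Regular graphs).** *If $G$ is $\delta$-regular with $\delta\ge1$, one shifted layer has $p^*\le6\delta$.* To see this, put $m_i=\sum_{j\sim i}\omega_{ij}$. An edge with $\omega_{ij}\ne0$ has exactly one end with $\sigma\ne0$, so $\sum_i(2\sigma_i^2-1)m_i=0$. Let $g$ be the polynomial that interpolates $(2\sigma^2-1)m$ at the $6\delta+3$ points $\sigma-\pi m$, for integers $|\sigma|\le1$ and $|m|\le\delta$. It is odd and non-zero, so its degree is at most $6\delta+1$. The functional $\sum_ig(\partial_i/2\mathrm i)$, evaluated at the origin, annihilates every wave.

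## IV. DISCUSSION

### A. The twin is faithful up to a definite degree

The six-qubit path used by Tekeli (2026) has $2\le p^*\le8$. In the window $s^6\ll\alpha\ll s^4$, the circuit and the twin therefore both converge to quadratic regression, which has 28 parameters. This is consistent with the degrees of freedom reported there. Inside such a window the limit does not depend on $M$, so agreement of predictions does not by itself confirm the metric. Beyond $p^*$, the limiting quantum model is a proper subspace of the limiting twin model.

### B. More gates can give a lower degree

The reproduction degree is not monotone in the edge set. The projective plane of order 8 gives a circuit with 146 qubits, 657 edges and one layer that reproduces degree 10. It therefore learns $q_{10}$ in the flat limit. The fully entangled circuit on the same qubits cannot improve on predicting zero for that target, at any depth or bandwidth. Identity (3) is linear, so summing fully entangled kernels over depths and bandwidths does not help.

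### C. The value of the shift matters

Every non-zero shift gives a one-layer metric of the same form, $I+a^2Q$. The reproduction degree distinguishes between shifts. For $a=1$ the frequencies in Proposition 5 collide, and $p^*\le2\delta+2$. On graphs of large girth and degree, $a=\pi$ gives about three times this bound.

## V. LIMITATIONS

**The lower bounds assume exact kernel values.** The degree-$p$ window requires $\alpha\ll s^{2p}$, and Lemma 1 gives no estimate of conditioning. We make no claim about shot costs.

**The boundary scalings are not treated.** When $\alpha$ is comparable to $s^{2p}$, the top-degree terms are partly shrunk, and the two kernels may shrink them differently.

**Some values remain open.** Proposition 7 leaves an additive gap and applies only to very large graphs. We have not determined $p^*$ exactly for paths or cycles, or for the complete graph at $L\ge2$. The largest one-layer degree on $k$ qubits lies between order $\sqrt k$, along the sizes in Corollary 2, and the bound $O(k)$ implied by $\dim\mathcal H\le4^k$.

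**The encoding is fixed.** The results concern fidelity kernels with one qubit per feature. Repeating features, or applying a nonlinear function to the kernel, changes $\mathcal H$.

## VI. CONCLUSIONS

In the flat limit, the ZZ kernel and its Gaussian twin make the same predictions up to a polynomial degree fixed by the circuit. That degree is two without the phase shift. With the shift and one layer, it is five on large complete graphs and $6\delta+O(1)$ on graphs of large girth. The entanglement graph thus controls which polynomials can be learned at all, and by this measure a suitable sparse graph surpasses full entanglement at every depth.

**References**

Barthelmé, S., Amblard, P.-O., Tremblay, N. & Usevich, K. (2023). Gaussian process regression in the flat limit. Annals of Statistics, 51(6). arXiv:2201.01074.

de Boor, C. & Ron, A. (1990). On multivariate polynomial interpolation. Constructive Approximation, 6, 287–302.

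Driscoll, T.A. & Fornberg, B. (2002). Interpolation in the limit of increasingly flat radial basis functions. Computers & Mathematics with Applications, 43, 413–422.

Dvir, Z., Kopparty, S., Saraf, S. & Sudan, M. (2013). Extensions to the method of multiplicities, with applications to Kakeya sets and mergers. SIAM Journal on Computing, 42, 2305–2328.

Egginger, S., Mandl, A., Kueng, R. & Kofler, J. (2026). Efficient classical simulation of quantum kernels based on instantaneous quantum polynomial embeddings. arXiv:2612.25597.

Flórez-Ablan, R., Roth, M. & Schnabel, J. (2025). On the similarity of bandwidth-tuned quantum kernels and classical kernels. Quantum Science and Technology, 10, 035051.

Haug, T., Self, C.N. & Kim, M.S. (2023). Quantum machine learning of large datasets using randomized measurements. Machine Learning: Science and Technology, 4, 015005.

Havlíček, V., Córcoles, A.D., Temme, K., Harrow, A.W., Kandala, A., Chow, J.M. & Gambetta, J.M. (2019). Supervised learning with quantum-enhanced feature spaces. Nature, 567, 209–212.

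Kübler, J.M., Buchholz, S. & Schölkopf, B. (2021). The inductive bias of quantum kernels. Advances in Neural Information Processing Systems, 34, 12661–12673.

Schatzki, L., Larocca, M., Nguyen, Q.T., Sauvage, F. & Cerezo, M. (2024). Theoretical guarantees for permutation-equivariant quantum neural networks. npj Quantum Information, 10, 12.

Schuld, M., Sweke, R. & Meyer, J.J. (2021). Effect of data encoding on the expressive power of variational quantum-machine-learning models. Physical Review A, 103, 032430.

Shaydulin, R. & Wild, S.M. (2022). Importance of kernel bandwidth in quantum machine learning. Physical Review A, 106, 042407.

Tekeli, E. (2026). The ZZ feature map induces a signless Laplacian metric: a closed-form classical surrogate for quantum kernel regression. arXiv:2608.29422.

Toufah, A., Kadim, M.A. & El Hafidi, M.Y. (2026). Hypergraph-phase quantum kernels with 3-body terms: a measured concentration window, a closed-form surrogate and a pre-specified benchmark on simulated mammograms. arXiv:2612.20056.

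Vu, K., Snyder, J., Li, L., Rupp, M., Chen, B.F., Khelif, T., Müller, K.-R. & Burke, K. (2015). Understanding kernel ridge regression: common behaviors from simple functions to density functionals. arXiv:1501.03854.

## APPENDIX A. PROOF OF PROPOSITION 4

Proposition 3 gives $p^*\le5$. Suppose that $f\mapsto P(\partial/(-2\pi\mathrm i))f(\mathbf 0)$ annihilates $\mathcal H$ for some non-zero $P(\xi_1,\dots,\xi_k)$ of degree at most five.

**Step 1 (Symmetry).** The annihilating polynomials form a permutation-invariant subspace of $\mathcal P_5$. With the monomials taken as orthonormal, the orthogonal projection onto this subspace commutes with permutations. Some monomial has a non-zero projection, and after relabelling it involves only $\xi_1,\dots,\xi_5$.

We may therefore take $P$ symmetric in $\xi_6,\dots,\xi_k$. It is then a polynomial in $\xi_1,\dots,\xi_5$ and the power sums $S_j=\sum_{i=1}^k\xi_i^j$, $1\le j\le5$. These ten quantities are algebraically independent. Their degrees are always counted in $\xi$.

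**Step 2 (A polynomial identity).** Let $u,v$ be as in (4), and let $n=\#\{i:\zeta_i\ne0\}$. At $\xi=\lambda\zeta+\lambda'\sigma$,

$$S_j=u\lambda^j+v\lambda'^j\quad(j\text{ odd}),\qquad S_j=n\lambda^j+(k-n)\lambda'^j\quad(j\text{ even}).$$

For fixed $\tau_1,\dots,\tau_5$, any polynomial $A$ in the ten quantities thus becomes a polynomial $R_A(\lambda,\lambda';u,v,n)$. Applying the functional to (4) gives

$$\big[e^{\kappa\partial_\lambda\partial_{\lambda'}}R_P\big](v,\ u-1/\pi;\ u,v,n)=0,\qquad\kappa=\frac{2\mathrm i}{(2\pi\mathrm i)^2}.\tag{A1}$$

The left side has degree at most 10 in $(u,v,n)$. These variables are an invertible affine function of three of the four type counts among vertices $6,\dots,k$. Since $k\ge15$, the counts include all non-negative integer triples with sum at most 10, and those points determine polynomials of degree 10. So (A1) holds identically in $u,v,n$.

**Step 3 (Null polynomials).** Write $\hat A=R_A(v,u;u,v,n)$. Call $A$ *null* if $\hat A$ vanishes identically for all $\tau_1,\dots,\tau_5$. Note that

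$$\hat\xi_i=v\zeta_i+u\sigma_i,\qquad\hat S_1=2uv,\qquad\hat S_3=uv(u^2+v^2).$$

We will use the specialisation

$$v=0,\quad n=k,\quad\sigma_1=\dots=\sigma_5=0,\tag{A2}$$

under which all ten quantities vanish while $u$ remains free.

*We claim that a null $A$ is zero if it has degree at most four, or if it has degree at most five and contains no odd power sum.*

Replacing $\tau_i$ by $-\tau_i$ changes only the sign of $\hat\xi_i$. We may therefore separate the parities of $\xi_1,\dots,\xi_5$ and divide out the odd factors. In both cases it remains to treat $A$ of degree at most four that is even in each of these five variables. Such a polynomial has the form

$$A=A_0+S_1A_1+S_1^2A_2+c_1S_3+c_2S_1S_3+c_3S_1^3+c_4S_1^4,$$

where the $A_j$ are polynomials in $\xi_1^2,\dots,\xi_5^2,S_2,S_4$.

Each $A_j$ has degree at most two in $(\xi_1^2,\dots,\xi_k^2)$. If $\hat A_j$ always vanishes at $v=0$, this quadratic vanishes on all positive multiples of 0–1 vectors. Testing on multiples of $\mathbf e_i$ and $\mathbf e_i+\mathbf e_l$ then shows that it is zero.

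Setting $v=0$ therefore gives $A_0=0$. Dividing by $\hat S_1$ and setting $v=0$ gives $\hat A_1+c_1u^2/2=0$. Now (A2) forces $c_1=0$, and so $A_1=0$. One more division gives $c_2=0$ and $A_2=0$ in the same way. Then $c_3=c_4=0$, which proves the claim.

**Step 4 (Leading terms).** Give $\xi_i$ grade 1, and give $S_j$ grade $j$ for even $j$ and $j+1$ for odd $j$. Let $A\ne0$ be the part of $P$ of top grade $N$, and let $A'$ be the part of grade $N-1$. Then $R_A$ is homogeneous of degree $N$ in $(\lambda,\lambda',u,v)$.

The terms of (A1) of degree $N$ in $(u,v)$ show that $A$ is null. Those of degree $N-1$ give

$$R_{A'}-\pi^{-1}\partial_{\lambda'}R_A=0\quad\text{at }(\lambda,\lambda')=(v,u).$$

Every power sum has even grade. Negating all of $\tau_1,\dots,\tau_5$ thus multiplies the two terms by opposite signs, so each vanishes separately.

Differentiating $\hat A=0$ with respect to $u$ now leaves $\partial_uR_A=0$ at $(\lambda,\lambda')=(v,u)$. With $B_j=\partial A/\partial S_j$, this reads

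$$\hat B_1+v^2\hat B_3+v^4\hat B_5=0.$$

The exchange $\sigma\leftrightarrow\zeta$, $u\leftrightarrow v$, $n\leftrightarrow k-n$ preserves every hatted quantity. The same equation therefore holds with $u^2,u^4$ in place of $v^2,v^4$. Subtracting the two gives $\hat B_3+(u^2+v^2)\hat B_5=0$.

Since $B_5$ is a constant, (A2) forces $B_5=0$. Then $B_3$ and $B_1$ are null of degree at most four, so they vanish by Step 3. Thus $A$ contains no odd power sum, and Step 3 gives $A=0$, a contradiction. ■

## APPENDIX B. PROOF OF PROPOSITION 7

**Lemma 2 (Three orders per frequency).** *Let $\mathcal H^0$ be the one-layer unshifted space of any graph on $r\ge1$ vertices, and let $N\ge1$. The functions $e^{-2\pi\mathrm i\,\mathbf m\cdot\mathbf y}F(\mathbf y)$, with $\mathbf m\in\{0,\dots,N-1\}^r$ and $F\in\mathcal H^0$, span a space that reproduces degree $3N-1$.*

*Proof.* Replace $\pi$ by $a$. When $F$ runs over the waves, the Taylor coefficients lie in $\mathbb Q(\mathrm i)[a]$. By Lemma 1 it suffices to treat large $a$.

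Proposition 2 provides $F_\mu=\mathbf y^\mu+O(|\mathbf y|^3)$ in $\mathcal H^0$ for $|\mu|\le2$. Substitute $\mathbf y=\mathbf t/a$. As $a\to\infty$, the functions $a^{|\mu|}F_\mu(\mathbf t/a)e^{-2\mathrm i\mathbf m\cdot\mathbf t}$ converge coefficientwise to $\mathbf t^\mu e^{-2\mathrm i\mathbf m\cdot\mathbf t}$.

If $P(\partial)$ annihilates these limits at the origin, then $P$ has a zero of multiplicity at least three at every point $-2\mathrm i\mathbf m$. A non-zero polynomial of degree $d$ has at most $d|S|^{r-1}$ zeros in a finite grid $S^r$, counted with multiplicity (Dvir et al., 2013). Hence $P=0$ or $\deg P\ge3N$. The limiting matrix of Taylor coefficients up to degree $3N-1$ thus has full rank, and so does the matrix for large $a$. ■

The upper bound in Proposition 7 is Proposition 5. Put $p=6\delta-25$, and suppose that a non-zero functional $\Lambda f=P(\partial)f(\mathbf 0)$ with $\deg P\le p$ annihilates $\mathcal H$.

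**Step 1 (An extremal monomial).** Define the *weight* of $\mathbf y^\gamma$ as $\sum_i\min(\gamma_i,13)$. Choose $\gamma$ of maximal weight with $\Lambda(\mathbf y^\gamma)\ne0$, and set

$$\beta_i=\min(\gamma_i,13),\qquad T=\{i:\beta_i>0\},\qquad T_+=\{i:\beta_i=13\}.$$

Let $\mathcal I$ be the ideal of power series whose monomials all have weight greater than $|\beta|$. Then $\Lambda$ vanishes on $\mathcal H+\mathcal I$. Since $y_i\mathbf y^\beta\in\mathcal I$ for $i\notin T_+$, every power series $F$ satisfies

$$\mathbf y^\beta F\equiv\mathbf y^\beta F_+\pmod{\mathcal I},\tag{B1}$$

where $F_+$ is obtained by setting the variables outside $T_+$ to zero. We will construct enough functions $\mathbf y^\beta F$ in $\mathcal H+\mathcal I$ to force $\Lambda(\mathbf y^\gamma)=0$.

**Step 2 (A forest and its separators).** Let $U$ be the set of vertices within distance 8 of $T$. Breadth-first search partitions $U$ into $|T|$ trees of diameter at most 16. If $G[U]$ had a cycle, contracting these trees would leave a cycle, possibly a loop. It would lift to a cycle of length at most $17|T|<102\delta$. So $G[U]$ is a forest.

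There is a set $W\subseteq U$ with $12|W|\le|\beta|$ such that every component $B$ of $G[U]-W$ has $|\beta_B|\le11$, where $\beta_B$ is the restriction of $\beta$ to $B$. To find it, root each tree. Repeatedly take a deepest vertex whose remaining subtree has $\beta$-sum at least 12, add that vertex to $W$, and discard its subtree. Necessarily $T_+\subseteq W$, and

$$|W|\le p/12<\delta/2-2.\tag{B2}$$

Call the type with $z_i=z_i'=1$ the *default*. An edge between default vertices has $\omega=0$. Fix arbitrary types on $T_+$. Keep the default on $W\setminus T_+$ and on all vertices farther than 7 from $T$.

Every wave then factorises as $\Psi_W\prod_B\Psi_B$. Here $\Psi_W$ collects the vertex and edge terms of (2) inside $W$, and $\Psi_B$ collects the terms that meet $B$. Types in different components can be chosen independently. Replacing each $\Psi_B$ by a linear combination over types in $B$ therefore gives an element of $\mathcal H$.

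**Step 3 (Inside a component).** A *port* of $B$ is a vertex of $B$ adjacent to $W$. Fix the types of the ports, allowing non-default types only at neighbours of $W\cap T$. Since $\theta_{wj}=y_w(y_j-\pi)-\pi y_j$, we can write

$$\Psi_B=\tilde\Psi_B\prod_{wj\in E,\ w\in W,\ j\in B}e^{2\mathrm i\omega_{wj}y_w(y_j-\pi)},\tag{B3}$$

where $\tilde\Psi_B$ involves only the variables $\mathbf y_B$. Let $\mathcal V$ be the span of the $\tilde\Psi_B$ as the non-port types vary, subject to Step 2.

*Suppose that $|\mu|\le12$ and that $\mu$ is supported in $B$, within distance $r\le4$ of $T$. We claim that $\mathcal V$ contains a function with least term $\mathbf y^\mu$ whose variables lie within distance $r+4$ of $T$.*

A *branch* at $v$ is a component of $G[U]-v$ containing a neighbour of $v$. For $v\in\operatorname{supp}\mu$, call a branch *clear* if it avoids $W\cup\operatorname{supp}\mu$. There are at least $\delta-|W|-(12-\mu_v)$ clear branches at $v$. By (B2) and $\delta\ge20$, this is at least $\mu_v$. Choose $\mu_v$ of them at each $v$.

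The chosen branches lie in $B$ and contain no ports. They are pairwise disjoint and non-adjacent. Indeed, a clear branch at $v'\ne v$ lies in the component of $G[U]-v$ that contains $v'$.

Start from the function $\tilde\Psi_B$ with all non-port types default. It equals 1 at the origin and involves only variables within distance 2 of $T$. Let $z^0$ be its first sign vector. In one chosen branch at $v$, vary the signs $z_i$ within distance 3 of $v$, keeping $z'$ fixed. This multiplies the function by $e^{\mathrm i(f_z-f_{z^0})}$, and the factors from different branches multiply.

Take a path $v,l,m$ into the branch. Average the factor against $z_m$, against $z_lz_m$, and against $z_l$. The three averages vanish at the origin, and their linear terms are $\mathrm i$ times

$$y_m,\qquad-\pi(y_l+y_m),\qquad y_l-\pi z_v(y_v+y_l).$$

Some combination of them is therefore $y_v+O(|\mathbf y|^2)$. Taking the product over the chosen branches proves the claim. Only types within distance $r+3\le7$ of $T$ were changed.

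Apply the claim with $\mu=\beta_B$ and $r=0$. Then apply it with $r=4$ to cancel each term of degree $|\beta_B|+1$. We conclude that $\mathcal V$ contains a function

$$\mathbf y^{\beta_B}+O\big(|\mathbf y_B|^{|\beta_B|+2}\big).\tag{B4}$$

**Step 4 (Joining the components).** For $w\in W\cap T$, call a branch at $w$ *pendant* if it contains no vertex of $W$. A pendant branch is a component $B$ with a single port $j$. Put $b=|W|-1$. At most $b$ branches at $w$ are not pendant, so the number $n_w$ of pendant branches satisfies $n_w\ge\delta-b\ge13$.

Whatever the type of $w$, the type of $j$ can be chosen to make $\omega_{wj}$ any $\omega\in\{0,\pm1\}$. By (B3) and (B4), a pendant branch supplies the three factors

$$\Gamma_\omega=e^{2\mathrm i\omega y_w(y_j-\pi)}\Big(\mathbf y^{\beta_B}+O\big(|\mathbf y_B|^{|\beta_B|+2}\big)\Big).$$

In $\beta_w$ of the pendant branches at $w$, use $\Gamma_1-\Gamma_0$ or $\Gamma_0-\Gamma_{-1}$. The main term of each such difference is divisible by $y_w\mathbf y^{\beta_B}$. In the other pendant branches, use any single $\Gamma_\omega$. In all remaining components, use default ports and (B4) in (B3). Multiplying these factors by $\Psi_W$ gives an element of $\mathcal H$.

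Expand this product into main terms and remainders, and consider a term with $t\ge1$ remainders. Relative to $\mathbf y^\beta$, it gains weight at least $2t$ outside $W$, because $|\beta_B|+2\le13$. It loses weight at most $t$ on $W$. Such a term therefore lies in $\mathcal I$.

The product of the main terms has the form $\mathbf y^\beta F$ with $F$ analytic, and it lies in $\mathcal H+\mathcal I$. Writing $\eta_h=e^{-2\pi\mathrm iy_h}$, we find

$$F_+=c\,\Psi^0\prod_{h\in T_+}\Big(\frac{\eta_h-1}{y_h}\Big)^{13}\eta_h^{\,m_h+\nu_h},\qquad c\ne0.\tag{B5}$$

Here $\Psi^0$ is the unshifted wave of $G[T_+]$ with the types fixed in Step 2. The integer $m_h$ comes from the pendant branches and can be chosen freely in $[-n_h,n_h-13]$. The integer $\nu_h$ is the sum of $\omega$ over the other edges at $h$. It does not depend on the pendant choices, and $|\nu_h|\le b$.

**Step 5 (Counting orders).** If $T_+$ is empty, then $\gamma=\beta$ and $F_+=c$. So (B1) gives $\Lambda(\mathbf y^\gamma)=0$, a contradiction.

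Otherwise, for every choice of types on $T_+$, the exponents $m_h+\nu_h$ can independently take any integer value in $[-\delta+2b,\ \delta-2b-13]$. This interval contains $N=2\delta-4b-12$ integers, and

$$3N-1=p-12|W|\ge p-|\beta|\ge0.$$

Multiplication by a fixed analytic function that is non-zero at the origin preserves the degrees a space reproduces. By Lemma 2, the span of the functions (B5) therefore reproduces degree $p-|\beta|$ in the variables of $T_+$.

The monomial $\mathbf y^{\gamma-\beta}$ involves only those variables and has degree at most $p-|\beta|$. Some combination $\tilde F$ of the functions (B5) thus equals $\mathbf y^{\gamma-\beta}+O(|\mathbf y|^{p-|\beta|+1})$. By (B1), $\mathbf y^\beta\tilde F\in\mathcal H+\mathcal I$. Since $\Lambda$ has order at most $p$,

$$0=\Lambda(\mathbf y^\beta\tilde F)=\Lambda(\mathbf y^\gamma),$$

which contradicts the choice of $\gamma$. Hence $p^*\ge6\delta-25$. ■
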